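# NECESSARY AND SUFFICIENT CONDITIONS FOR WEAK DUALITY IN REGULAR MULTIOBJECTIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak duality for multiobjective control problems is usually deduced from invexity or another form of generalized convexity. It is shown here that weak duality itself imposes ordinary convexity on regular problems. Regularity means that the active constraints have independent gradients in the control, and that the control minimizing the Hamiltonian is unique and, with its multiplier, locally Lipschitz. If this holds for all nonzero nonnegative weights, then Wolfe type weak duality for all subintervals and end values implies Arrow's condition that the minimized Hamiltonian be convex in the state. The converse holds on the dual points that use the minimizing control and its multiplier. The same is true of the Mond-Weir type dual when nondegenerate extremals are dense. Under independence and nonsingularity assumptions, one pointwise inequality characterizes weak duality on the whole feasible set of either dual. For a single regular problem, with fixed or free ends, weak duality forces every stable nondegenerate extremal to minimize its weighted sum globally.

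2020 *Mathematics Subject Classification.* 49N15, 49K15, 90C29, 90C46.

*Key words and phrases.* Multiobjective control problems, weak duality, invexity, Arrow's condition, needle variations, proper efficiency.

## 1. Introduction

A dual problem is useful only if its feasible points give valid bounds for the primal problem, and much of duality theory is a search for weaker hypotheses that guarantee this. For control problems, Mond and Hanson [13] proved weak duality under convexity, and Mond and Smart [14] replaced convexity by invexity. Gulati, Husain and Ahmed [9] studied Wolfe and Mond-Weir type duals of a multiobjective control problem under invexity and generalized invexity. Still wider classes of functionals have been used since; see [1] and its references.

In this paper we determine how far such extensions can go, by taking weak duality itself as the hypothesis. For problems that are regular for all nonzero nonnegative weights, Wolfe type weak duality for all boundary data forces the minimized Hamiltonian to be convex in the state (Theorem 4.1). Thus no notion of generalized convexity that yields this duality can take such problems beyond Arrow's condition [3]. The Mond-Weir type dual has the same limit when nondegenerate extremals are dense (Theorem 6.1). Convexity is also sufficient on the dual points that use the minimizing control and its multiplier. Under further assumptions, Theorem 4.2 gives the exact condition for all dual points. For one regular problem with given end values, weak duality makes every stable nondegenerate extremal a global minimizer of its weighted sum (Theorem 3.1). The corresponding statement for static programs is false (Section 7).

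For static programs, weak duality was characterized by Martin [12]; see also Craven [5]. Arana-Jiménez et al. [2] characterized duality for multiobjective variational problems by pseudoinvexity, and de Oliveira and Silva [7] similarly characterized sufficiency of the multiobjective maximum principle. These characterizations are conditions of invexity type and do not assert convexity. The sufficiency parts below are the classical argument of Arrow and Kurz [3] and Leitmann and Stalford [11]; see [10] for multiobjective versions. The necessity parts are, to our knowledge, new. They recall the theorem of Debreu and Koopmans [6] that quasiconvexity of a separable sum forces convexity of all but at most one summand.

We use needle variations and separation as in [15]. The dual state obeys no differential equation, so the needles can be applied to that state itself. Separation gives an inequality between the Hamiltonians of two possibly different weights, and an iteration over the weights turns it into convexity.

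## 2. Preliminaries and the dual control problems

Let $I=[a,b]$. Let $f$, $h$, $g$ be twice continuously differentiable on $I\times\mathbb R^n\times\mathbb R^r$, with values in $\mathbb R^p$, $\mathbb R^n$, $\mathbb R^m$ respectively. We allow $m=0$. Vector inequalities are componentwise, and $e=(1,\dots,1)^T\in\mathbb R^p$. States and costates are continuous and piecewise $C^1$. Controls and the multiplier $y$ are piecewise continuous. Differential equations hold outside a finite set.

*Boundary data* consist of an interval $J=[c,d]\subset I$, $c<d$, and end values $\alpha,\beta\in\mathbb R^n$.

**Primal (CP):** Minimize $F(x,u)=\int_c^d f(t,x,u)\,dt$ subject to

$$x(c)=\alpha,\quad x(d)=\beta,\tag{1}$$

$$\dot x=h(t,x,u),\quad g(t,x,u)\ge0,\quad t\in J.\tag{2}$$

Put

$$L(t,x,u,z,\lambda)=\lambda^Tf-z^Th,\qquad P(t,x,u,y,z,\lambda)=L-y^Tg.$$

We write $(w,v)$ for the state and control of a dual point. The two duals of [9] share the constraints

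$$w(c)=\alpha,\quad w(d)=\beta,\tag{3}$$

$$\dot z=P_x(t,w,v,y,z,\lambda),\quad t\in J,\tag{4}$$

$$P_u(t,w,v,y,z,\lambda)=0,\quad y\ge0,\quad\lambda>0,\quad t\in J.\tag{5}$$

Let $C=\int_c^d\big[z^T(h(t,w,v)-\dot w)+y^Tg(t,w,v)\big]dt$.

**Wolfe Dual (WCD):** Maximize $F(w,v)-Ce$ subject to (3)–(5) and $\lambda^Te=1$.

**Mond-Weir Dual (MCD):** Maximize $F(w,v)$ subject to (3)–(5) and $C\le0$.

**Definition 2.1.** *Weak duality* holds if no primal feasible value $F$ and dual feasible value $D$ satisfy $F\le D$, $F\ne D$. *Weighted weak duality* holds if (1)–(5) imply

$$\lambda^TF(x,u)\ge\lambda^TF(w,v)-C.\tag{6}$$

Inequality (6) is what is derived from invexity in [9, Theorem 4.1]. It implies weak duality for both duals. For $p=1$ it is equivalent to weak duality for (WCD), by scaling $(z,y,\lambda)$.

To compare a primal and a dual point, define

$$\Delta=f(t,w,v)-f(t,x,u),$$

$$\Gamma=z^T\big(h(t,w,v)-h(t,x,u)\big)+y^Tg(t,w,v)+P_x^T(w-x).$$

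Here and in (7), $P$ and $P_x$ are evaluated at $(t,w,v,y,z,\lambda)$. Then

$$\lambda^T\Delta-\Gamma=P+P_x^T(x-w)-L(t,x,u,z,\lambda).\tag{7}$$

By (2) and (4), the integrand of $C$ equals $\Gamma-\frac{d}{dt}[z^T(w-x)]$. Hence, whenever $z^T(w-x)$ vanishes at $c$ and $d$,

$$F(w,v)-F(x,u)=\int_c^d\Delta\,dt,\qquad C=\int_c^d\Gamma\,dt.\tag{8}$$

Let $U(t,x)=\{u:g(t,x,u)\ge0\}$. The *minimized Hamiltonian* is

$$H(t,x,z,\lambda)=\min_{u\in U(t,x)}L(t,x,u,z,\lambda).$$

Let $\Theta$ be one of the cones $\Theta_+=\{\lambda>0\}$ and $\Theta_0=\{\lambda\ge0,\ \lambda\ne0\}$. Except in Theorem 4.4, the control problem is assumed to be *regular* in the following sense.

**(H1):** Each $U(t,x)$ is nonempty, and at each of its points the gradients $g^j_u$ of the active constraints are linearly independent.

**(H2):** On $I\times\mathbb R^n\times\mathbb R^n\times\Theta$, the minimum defining $H$ is attained at a unique point $\hat u(t,x,z,\lambda)$. This point and its Kuhn-Tucker multiplier $\hat y(t,x,z,\lambda)$ are locally Lipschitz.

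By (H1), every minimizer of a smooth function on $U(t,x)$ has a unique Kuhn-Tucker multiplier, and the points with $g>0$ are dense in $U(t,x)$.

Given (H1), hypothesis (H2) holds, for example, if $h$ is affine in $u$, $g$ is concave in $u$, and $\lambda^Tf$ is strongly convex in $u$ for $\lambda\in\Theta$. Indeed, a Kuhn-Tucker pair satisfying linear independence and the strong second order condition is a locally Lipschitz function of the parameters [16]. No convexity in $x$ is assumed.

**Lemma 2.1.** *Let $u\in U(t,x)$, $y\ge0$, $y^Tg(t,x,u)=0$ and $P_u(t,x,u,y,z,\mu)=0$. If $v\in U(t,w)$ and $|v-u|=O(|w-x|)$, then*

$$L(t,w,v,z,\mu)-L(t,x,u,z,\mu)\ge P_x(t,x,u,y,z,\mu)^T(w-x)-O(|w-x|^2).\tag{9}$$

*Consequently, for $\lambda\in\Theta$, $H$ is differentiable in $x$, and $H_x=P_x(t,x,\hat u,\hat y,z,\lambda)$ is locally Lipschitz.*

*Proof.* With this $y$, we have $L\ge P$ at $(w,v)$ and $L=P$ at $(x,u)$. Taylor's formula for $P$ gives (9), with locally uniform constants. Applying (9) to the minimizers at $x$ and $w$, and then exchanging $x$ and $w$, gives the formula for $H_x$. □

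**Definition 2.2.** A dual point is *tight* if $(v,y)=(\hat u,\hat y)(t,w,z,\lambda)$ on $J$. An *extremal* $E=(x^0,u^0,z^0,\lambda)$ on $J$ consists of a weight $\lambda\in\Theta$, a solution $(x^0,z^0)$ of

$$\dot x=h\big(t,x,\hat u(t,x,z,\lambda)\big),\qquad\dot z=H_x(t,x,z,\lambda),\tag{10}$$

and the control $u^0=\hat u(t,x^0,z^0,\lambda)$.

If $m=0$ and $L$ is strictly convex in $u$, every dual feasible point is tight. In general, weak duality on tight points is a weaker hypothesis than weak duality. The function $H$ is positively homogeneous in $(z,\lambda)$. Whenever (WCD) is concerned, extremals are scaled so that $\lambda^Te=1$.

One process may be an extremal for several weights. Let $N(E)$ be the set of $(\mu,s)\in\mathbb R^p_+\times\mathbb R_+$ with the following property: for every $t\in J$, $u^0(t)$ minimizes $L(t,x^0,\cdot,sz^0,\mu)$ on $U(t,x^0)$, and its multiplier $y$ satisfies

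$$P_x(t,x^0,u^0,y,sz^0,\mu)=s\dot z^0.$$

By (H1), $y$ is determined linearly by $(\mu,s)$ at each $t$. Hence $N(E)$ is a closed cone. It contains $(\lambda,1)$. If $(\mu,1)\in N(E)$ and $\mu\in\Theta$, then $(x^0,u^0,z^0,\mu)$ is an extremal with the same cone.

**Definition 2.3.** The extremal $E$ is

- *W-nondegenerate* if $(\mu,1)\in N(E)$ and $\mu^Te=1$ imply $\mu\in\Theta$;
- *M-nondegenerate* if every nonzero $(\mu,s)\in N(E)$ has $s>0$ and $\mu\in\Theta$;
- *simple* if $N(E)$ is the ray through $(\lambda,1)$.

Each property implies the one above it. Extremals of a given kind are *dense* if the points $(t,x^0(t),z^0(t),\lambda)$ on them with $\lambda^Te=1$, taken over all intervals $J$, are dense in $I\times\mathbb R^{2n}\times\{\lambda\in\Theta:\lambda^Te=1\}$.

**Lemma 2.2.** *Let $\nabla$ denote the gradient in $(x,u)$ along $E$.*

*(i) If $\Theta=\Theta_0$, every extremal is W-nondegenerate, and these extremals are dense.*

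*(ii) If at one instant the $\nabla f^i$ and the active $\nabla g^j$ are linearly independent, then $E$ is simple.*

*(iii) Let $\Theta=\Theta_0$. If at one instant no constraint is active and $\nabla(\nu^Tf)\ne0$ for all $\nu\in\Theta_0$, then $E$ is M-nondegenerate.*

*Proof.* Part (i) follows from the definition and local solvability of (10). For $(\mu,s)\in N(E)$, subtract $s$ times the equations for $(\lambda,1)$ from those for $(\mu,s)$. This gives

$$\sum_i(\mu^i-s\lambda^i)\nabla f^i=\sum_{j\text{ active}}(y^j-s\hat y^j)\nabla g^j.$$

In (ii) we obtain $\mu=s\lambda$. In (iii) the right side is zero, so each of $s=0$ and $\mu=0$ implies the other. □

## 3. Necessary conditions for weak duality

Fix an extremal $E$ on $J$ with end values $\alpha,\beta$, and put $\xi^0=(\alpha,z^0(c))$. Let $(X^\mu(\xi),Z^\mu(\xi))$ be the value at $d$ of the solution of (10) with weight $\mu$ and value $\xi$ at $c$.

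We call $E$ *stable* if, for each $\mu\in\Theta$ with $(\mu,1)\in N(E)$, the point $z^0(c)$ is an isolated zero of nonzero Brouwer index of

$$\zeta\mapsto X^\mu(\alpha,\zeta)-\beta.$$

For a simple extremal it suffices that this map have a nonsingular derivative at $z^0(c)$, that is, that $d$ not be conjugate to $c$. We shall assume weak duality on $J$ in one of two forms:

**(a)** for all end values in a neighbourhood of $(\alpha,\beta)$;

**(b)** for the end values $(\alpha,\beta)$, with $E$ stable.

A *test* is a tuple $(\tau,u,w,v,y)$ with $c<\tau<d$, $g(\tau,x^0(\tau),u)>0$ and $w\in\mathbb R^n$, such that either

- $(v,y)=(\hat u,\hat y)(\tau,w,z^0(\tau),\lambda)$, in which case the test is *tight*; or
- $y\ge0$, $P_u=0$ and $P_{uu}$ is nonsingular at $(\tau,w,v,y,z^0(\tau),\lambda)$.

Its *value* is $(\Delta,\Gamma)$ evaluated with $t=\tau$, $x=x^0(\tau)$ and $z=z^0(\tau)$.

**Lemma 3.1.** *Take finitely many tests with values $(\Delta_j,\Gamma_j)$, and numbers $\rho_j>0$. For small $\varepsilon>0$ and all $\xi$ in a fixed ball about $\xi^0$, there are a process $(x,u)$ satisfying (2) and a point $(w,v,z,y,\lambda_\varepsilon)$ satisfying (4) and (5), with the following properties.*

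*(i) $(x(c),z(c))=\xi$, $w(c)=x(c)$, $w(d)=x(d)$ and $\lambda_\varepsilon^Te=\lambda^Te$.*

*(ii) The map $\xi\mapsto(x(d),z(d))$ is continuous, and tends uniformly to $(X^\lambda,Z^\lambda)$ as $\varepsilon\to0$.*

*(iii) $\varepsilon^{-1}\int_c^d(\Delta,\Gamma)\,dt\to\sum_j\rho_j(\Delta_j,\Gamma_j)$ as $\varepsilon\to0$ and $\xi\to\xi^0$.*

*If the tests are tight, so is the dual point.*

*Proof.* Denote the tests by $(\tau_j,u_j,w_j,v_j,y_j)$, and put

$$\lambda_\varepsilon=(1-\varepsilon)\lambda+\varepsilon\,\frac{\lambda^Te}{p}\,e>0.$$

Near $(\tau_j,z^0(\tau_j),\lambda)$ there are Lipschitz functions $V_j$ and $Y_j\ge0$ of $(t,z,\lambda')$, equal to $v_j$ and $y_j$ at that point, such that

$$P_u(t,w_j,V_j,Y_j,z,\lambda')=0.$$

For a tight test, take $(\hat u,\hat y)(t,w_j,z,\lambda')$. Otherwise take $Y_j=y_j$ and use the implicit function theorem.

Choose disjoint closed intervals $J_j\subset(c,d)$ of lengths $\varepsilon\rho_j$, each within $O(\varepsilon)$ of $\tau_j$. Let $\chi_j$ be the continuous function on $J_j$ that vanishes at the ends, is linear on two end pieces of length $\varepsilon^2$, and equals $1$ on the middle piece. Define $u,w,v,y$ as functions of $(t,x,z)$ as follows.

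- Outside the intervals $J_j$, put $w=x$, $u=v=\hat u(t,x,z,\lambda_\varepsilon)$ and $y=\hat y(t,x,z,\lambda_\varepsilon)$.
- On $J_j$, put $u=u_j$ and $w=x+\chi_j(t)(w_j-x)$. On the end pieces, put $(v,y)=(\hat u,\hat y)(t,w,z,\lambda_\varepsilon)$. On the middle piece, put $(v,y)=(V_j,Y_j)(t,z,\lambda_\varepsilon)$.

Now solve

$$\dot x=h(t,x,u),\qquad\dot z=P_x(t,w,v,y,z,\lambda_\varepsilon),\qquad(x(c),z(c))=\xi.$$

In a fixed small tube about $(x^0,z^0)$, the right side is piecewise continuous in $t$. It is also bounded and Lipschitz in $(x,z)$, uniformly in $\varepsilon$. It differs from the right side of (10) by $O(\varepsilon)$ outside a set of times of length $O(\varepsilon)$. By Gronwall's inequality, for $\xi$ near $\xi^0$ the solution exists on $J$, depends continuously on $\xi$, and stays within $O(\varepsilon)$ of the solution of (10) starting at $\xi$.

The tube can be chosen so that $g(t,x,u_j)>0$ on $J_j$. The function $w$ is continuous and piecewise $C^1$. This proves (2), (4), (5), (i) and (ii).

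Outside the $J_j$ we have $w=x$, $v=u$ and $y^Tg=0$, so $\Delta$ and $\Gamma$ vanish exactly. They do not involve $\dot w$, so the end pieces contribute $O(\varepsilon^2)$ to the integral. On the middle piece of $J_j$, they converge uniformly to $(\Delta_j,\Gamma_j)$. This proves (iii). The last assertion follows from the construction. □

**Proposition 3.1.** *Suppose that weak duality holds on the tight points of (WCD) or (MCD), in form (a) or (b). Then there is a nonzero $(\mu,s)\in N(E)$ such that*

$$\mu^T\Delta\le s\Gamma\tag{11}$$

*for every tight test. For (WCD), $s=\mu^Te$. If weak duality holds on all dual points, $(\mu,s)$ can be chosen so that (11) holds for every test.*

*Proof.* Let $\mathcal C$ be the convex cone of finite positive combinations of values of the tests concerned. According to the dual, let $O\subset\mathbb R^p\times\mathbb R$ be the open convex cone

$$O_W=\{(D,\gamma):D>\gamma e\}\qquad\text{or}\qquad O_M=\{(D,\gamma):D>0,\ \gamma<0\}.$$

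Suppose that $\sum_j\rho_j(\Delta_j,\Gamma_j)\in O$, and apply Lemma 3.1. In case (a), take $\xi=\xi^0$. The common end values of $x$ and $w$ then tend to $(\alpha,\beta)$. In case (b), part (ii) of the lemma and invariance of the degree under uniformly small perturbations give $\zeta_\varepsilon\to z^0(c)$ such that $\xi=(\alpha,\zeta_\varepsilon)$ yields $x(d)=\beta$.

In both cases, (8) and part (iii) show that

$$\big(F(w,v)-F(x,u),\,C\big)\in O$$

for small $\varepsilon$. The dual point is therefore feasible, and its value exceeds the primal value in every component. This contradicts weak duality. Hence $\mathcal C\cap O=\emptyset$.

By separation, there is a nonzero $(\mu,s)$ such that $\mu^TD-s\gamma$ is nonpositive on $\mathcal C$ and nonnegative on $O$. This gives (11). Since $O\supset O_M$, we have $\mu\ge0$ and $s\ge0$. Since $O_W$ is invariant under translation along $(e,1)$, we also have $s=\mu^Te$ for (WCD).

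It remains to show that $(\mu,s)\in N(E)$. For tight tests, (11) reads

$$L\big(t,w,\hat u(t,w,z^0,\lambda),sz^0,\mu\big)-L(t,x^0,u,sz^0,\mu)\le sH_x(t,w,z^0,\lambda)^T(w-x^0).\tag{12}$$

By continuity and (H1), this holds for all $t\in J$, $w\in\mathbb R^n$ and $u\in U(t,x^0(t))$.

Taking $w=x^0(t)$ shows that $u^0(t)$ minimizes $L(t,x^0,\cdot,sz^0,\mu)$. Let $y$ be its multiplier. Now take $u=u^0(t)$ in (12) and apply (9). Since $H_x(t,x^0,z^0,\lambda)=\dot z^0$, we obtain

$$\big(P_x(t,x^0,u^0,y,sz^0,\mu)-s\dot z^0\big)^T(w-x^0)\le O(|w-x^0|^2)$$

for all $w$ near $x^0(t)$. The vector in the first parentheses must vanish. □

**Lemma 3.2.** *Let $\Lambda\subset\Theta$ be a compact set of weights for each of which $(x^0,z^0)$ solves (10). Suppose that for every $\lambda\in\Lambda$ there is $\mu\in\Lambda$ with*

$$H(t,w,z^0,\mu)-H(t,x^0,z^0,\mu)\le H_x(t,w,z^0,\lambda)^T(w-x^0)\tag{13}$$

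*for all $t\in J$ and $w\in\mathbb R^n$. Then, for every $\lambda\in\Lambda$ and all such $t$ and $w$,*

$$H(t,w,z^0,\lambda)\ge H(t,x^0,z^0,\lambda)+H_x(t,x^0,z^0,\lambda)^T(w-x^0).\tag{14}$$

*Proof.* Fix $t$ and $q\in\mathbb R^n$. For $0\le\sigma\le1$, put

$$\psi_\lambda(\sigma)=H(t,x^0+\sigma q,z^0,\lambda)-H(t,x^0,z^0,\lambda)-\sigma q^T\dot z^0.$$

For every $\lambda\in\Lambda$ we have $\psi_\lambda(0)=\psi_\lambda'(0)=0$. Since $H_x$ is Lipschitz on compact sets, there is a least $\kappa\ge0$ such that

$$\psi_\lambda(\sigma)\ge-\kappa\sigma^2\qquad(\lambda\in\Lambda,\ 0\le\sigma\le1).$$

By (13),

$$\sigma\psi_\lambda'(\sigma)\ge\psi_\mu(\sigma)\ge-\kappa\sigma^2.$$

Dividing by $\sigma$ and integrating gives $\psi_\lambda(\sigma)\ge-\kappa\sigma^2/2$ for every $\lambda\in\Lambda$. Hence $\kappa=0$. The inequality $\psi_\lambda(1)\ge0$ is (14). □

**Theorem 3.1 (Necessary conditions along an extremal).** *Suppose that weak duality holds on tight points, in form (a) or (b), either for (WCD) with $E$ W-nondegenerate, or for (MCD) with $E$ M-nondegenerate. Then (14) holds. The process $(x^0,u^0)$ minimizes $\lambda^TF$ over the feasible set of (CP), and is properly efficient if $\lambda>0$.*

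*If $E$ is simple, then also, for all $t\in J$ and $w\in\mathbb R^n$,*

$$H(t,x^0,z^0,\lambda)\ge H(t,w,z^0,\lambda)+H_x(t,w,z^0,\lambda)^T(x^0-w).\tag{15}$$

*Proof.* Let $\Lambda=\{\mu:(\mu,1)\in N(E)\}$, with the extra condition $\mu^Te=1$ for (WCD). This set is closed, contains the weight of $E$, and lies in $\Theta$. For (WCD) it is bounded. For (MCD), an unbounded sequence $\mu_k\in\Lambda$ would give, as a limit point of $(\mu_k,1)/|\mu_k|$, a nonzero element of $N(E)$ with $s=0$. This is excluded, so $\Lambda$ is compact in both cases.

For any $\lambda\in\Lambda$, Proposition 3.1 applies to the extremal $(x^0,u^0,z^0,\lambda)$. The resulting pair has $s>0$, so we may scale it to have $s=1$ and $\mu\in\Lambda$. Take $u=u^0(t)$ in (12). The first term is at least $H(t,w,z^0,\mu)$, and the term subtracted equals $H(t,x^0,z^0,\mu)$. Thus (13) holds, and Lemma 3.2 gives (14). If $E$ is simple, then $\mu=\lambda$ and (13) is (15).

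For a feasible $(x,u)$, inequality (14) gives

$$\begin{aligned}\lambda^Tf(t,x,u)-\lambda^Tf(t,x^0,u^0)&\ge H(t,x,z^0,\lambda)-H(t,x^0,z^0,\lambda)+z^{0T}(\dot x-\dot x^0)\\&\ge\frac{d}{dt}\big[z^{0T}(x-x^0)\big].\end{aligned}\tag{16}$$

Integration proves minimality. A minimizer of a sum with positive weights is properly efficient [8, Theorem 1]. □

Inequality (14) is the sufficient condition of Leitmann and Stalford [11]. Inequality (15) says that $H$ is star-convex in the state about $x^0(t)$.

## 4. Wolfe type duality

**Theorem 4.1 (Weak duality and convexity).** *Let the problem be regular with $\Theta=\Theta_0$. Alternatively, let it be regular with $\Theta=\Theta_+$, and let W-nondegenerate extremals be dense. Then the following are equivalent.*

*(i) Weak duality holds on the tight points of (WCD) for all boundary data.*

*(ii) $H(t,\cdot,z,\lambda)$ is convex for all $t\in I$, $z\in\mathbb R^n$ and $\lambda\in\Theta$.*

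*(iii) Weighted weak duality holds on tight points for all boundary data.*

*In particular, weak duality between (CP) and (WCD) for all boundary data implies (ii). If every solution of (10) extends to $I$, it suffices to assume (i) for $J=I$ and all end values.*

*Proof.* Assume (i). By Lemma 2.2(i) or by hypothesis, W-nondegenerate extremals are dense. Theorem 3.1, in form (a), gives

$$H(t,w,z,\lambda)\ge H(t,x,z,\lambda)+H_x(t,x,z,\lambda)^T(w-x)\qquad(w\in\mathbb R^n)$$

for a dense set of $(t,x,z,\lambda)$ with $\lambda^Te=1$. Continuity and homogeneity extend this to all points, which proves (ii). If all solutions extend to $I$, we may use extremals on $I$ only, because extending an extremal cannot enlarge $N(E)$.

Assume (ii). At a tight point, $P=H$ and $P_x=H_x$. Hence, by (7),

$$\lambda^T\Delta-\Gamma\le H(t,w,z,\lambda)+H_x(t,w,z,\lambda)^T(x-w)-H(t,x,z,\lambda)\le0.$$

Integrating and using (8) gives (iii). Finally, (iii) implies (i) because $\lambda>0$. □

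The dual points that are not tight impose further inequalities, which can also be identified exactly.

**Theorem 4.2 (The full dual).** *Let the problem be regular, let simple extremals be dense, and let $P_{uu}$ be nonsingular at every point $(t,w,v,y,z,\lambda)$ satisfying (5). Then weak duality holds between (CP) and (WCD) for all boundary data if and only if, at every such point,*

$$H(t,x,z,\lambda)\ge P+P_x^T(x-w)\quad\text{for all }x\in\mathbb R^n.\tag{17}$$

*Condition (17) implies that $H$ is convex in $x$.*

*Proof.* By (7) and (8), condition (17) implies (6), and hence weak duality.

Conversely, apply Proposition 3.1, with all tests, to a simple extremal. We obtain $\lambda^T\Delta\le\Gamma$ for every test. Let $u\to u^0(\tau)$ and use (7). This gives (17) at $(\tau,x^0(\tau),z^0(\tau),\lambda)$, for every $(w,v,y)$ satisfying (5) there.

Now take any point satisfying (5), scaled so that $\lambda^Te=1$, and any $x$. Approximate $(t,x,z,\lambda)$ by points on simple extremals at interior times. Keep $w$ and $y$ fixed, and continue $v$ by the implicit function theorem. Passing to the limit gives (17).

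With $(v,y)=(\hat u,\hat y)$, condition (17) is the gradient inequality for $H$. This gives convexity for $\lambda>0$, and by continuity for $\lambda\in\Theta$. □

**Corollary 4.1.** *Let $m=0$, let (H2) hold with $\Theta=\Theta_0$, and let $L_{uu}$ be positive definite for $\lambda\in\Theta_0$. Weak duality holds between (CP) and (WCD) for all boundary data if and only if*

$$\begin{bmatrix}L_{xx}&L_{xu}\\L_{ux}&L_{uu}\end{bmatrix}$$

*is positive semidefinite wherever $L_u=0$ and $\lambda\in\Theta_0$.*

*Proof.* Every dual point is tight. The implicit function theorem gives $H_{xx}=L_{xx}-L_{xu}L_{uu}^{-1}L_{ux}$ at $u=\hat u$. Apply Theorem 4.1 and the Schur complement criterion. □

This is the matrix that appears in the converse duality theorems of [9].

**Corollary 4.2.** *Let $m=0$ and*

$$h=A(t,x)+B(t,x)u,\qquad f^i=\ell^i(t,x)+\tfrac12u^TR^i(t,x)u,$$

*where each $R^i$ is symmetric and positive definite. Put $G_\lambda=B\big(\sum_i\lambda^iR^i\big)^{-1}B^T$. Weak duality holds between (CP) and (WCD) for all boundary data if and only if $A$ is affine in $x$, each $\ell^i$ is convex in $x$, and $G_\lambda$ is independent of $x$ for every $\lambda\in\Theta_0$.*

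*Proof.* The problem is regular with $\Theta=\Theta_0$, all dual points are tight, and

$$H=\lambda^T\ell-z^TA-\tfrac12z^TG_\lambda z.$$

The stated conditions make $H$ convex in $x$.

Conversely, let $H$ be convex in $x$. Replace $z$ by $kz$, divide by $k^2$, and let $k\to\infty$. Then $z^TG_\lambda z$ is concave and nonnegative on $\mathbb R^n$, hence constant. So $\lambda^T\ell-kz^TA$ is convex for every real $k$. Letting $k\to\pm\infty$ shows that $A$ is affine. Taking $k=0$ and coordinate vectors for $\lambda$ shows that each $\ell^i$ is convex. Theorem 4.1 completes the proof. □

For the weighted inequality, and so for the single objective Wolfe dual, neither stability nor nondegeneracy is needed.

**Theorem 4.3 (One set of boundary data).** *If the problem is regular and weighted weak duality holds on tight points for given boundary data, then every extremal with these data and $\lambda>0$ satisfies (14) and (15).*

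*Proof.* Fix $\tau\in(c,d)$ and $\bar w\in\mathbb R^n$. Let $\chi$ be the function of Lemma 3.1 for the interval $[\tau,\tau+\varepsilon]$, extended by zero. Put $w=x^0+\chi(\bar w-x^0)$ and solve

$$\dot z=H_x(t,w,z,\lambda),\qquad z(c)=z^0(c).$$

This defines a tight point, and $z-z^0=O(\varepsilon)$ by Gronwall's inequality. Compare it with $(x^0,u^0)$. Outside $[\tau,\tau+\varepsilon]$, identity (7), minimality of $u^0$ and (H2) give

$$\begin{aligned}\lambda^T\Delta-\Gamma&=L(t,x^0,v,z,\lambda)-L(t,x^0,u^0,z,\lambda)\\&\ge-(z-z^0)^T\big(h(t,x^0,v)-h(t,x^0,u^0)\big)\ge-O(\varepsilon^2).\end{aligned}$$

Therefore, by (6)–(8),

$$0\ge\varepsilon\big[H(\tau,\bar w,z^0,\lambda)+H_x(\tau,\bar w,z^0,\lambda)^T(x^0-\bar w)-H(\tau,x^0,z^0,\lambda)\big]+o(\varepsilon).$$

This proves (15), at the endpoints by continuity. Lemma 3.2 with $\Lambda=\{\lambda\}$ gives (14). □

The weighted inequality can also be characterized for a class that includes bang-bang and singular controls. In the next theorem only, (H1) and (H2) are dropped. States and costates are absolutely continuous, and $u,v,y$ are bounded and measurable. A dual point is called tight if, almost everywhere, $v$ minimizes $L$ over the control set and $y^Tg=0$.

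**Theorem 4.4 (Compact control sets).** *Let $g=g(u)$ be concave and positive at some point, and let $U=\{g\ge0\}$ be compact. Let $h$ be affine in $u$ and each $f^i$ convex in $u$. Then weighted weak duality holds on tight points for all boundary data if and only if $H$ is convex in $x$ for all $t$, $z$ and $\lambda>0$.*

*Proof.* Fix $\lambda>0$ and omit it from the notation. Put

$$Q(t,w,z)=\{L_x(t,w,v,z):v\text{ minimizes }L(t,w,\cdot,z)\text{ on }U\}.$$

This map is locally bounded and upper semicontinuous, with nonempty compact values. Its values are also convex. Indeed, let $v_1,v_2$ be minimizers and $0\le\theta\le1$. Then $v_\theta=\theta v_1+(1-\theta)v_2$ is a minimizer. The function

$$x\mapsto\theta L(t,x,v_1,z)+(1-\theta)L(t,x,v_2,z)-L(t,x,v_\theta,z)$$

is nonnegative and vanishes at $w$, so its gradient vanishes there.

For a minimizer $v$, the function $L(t,\cdot,v,z)$ lies above $H(t,\cdot,z)$ and touches it at $w$. Hence $Q=\{H_x\}$ wherever $H$ is differentiable in $x$. If $H$ is convex, the same observation shows that $L_x$ equals any subgradient of $H$ at $w$. Then (7) and (8) give (6).

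Conversely, fix $\tau\in[a,b)$, $\bar x$, $\bar z$, $\bar u\in U$, and a point $\bar w$ where $H(\tau,\cdot,\bar z)$ is differentiable. On $J=[\tau,\tau+\varepsilon]$, let $x$ start at $\bar x$ with the constant control $\bar u$. Put $w=x+\chi(\bar w-x)$, with $\chi$ as above.

A differential inclusion whose right side is upper semicontinuous with nonempty compact convex values has local solutions [4, Chapter 2]. Since $w$ stays in a fixed compact set, the inclusion

$$\dot z\in Q(t,w(t),z),\qquad z(\tau)=\bar z,$$

has a solution on $J$ for small $\varepsilon$, and $z-\bar z=O(\varepsilon)$. By Slater's condition, the Kuhn-Tucker pairs $(v,y)$ form a locally bounded set-valued map of $(t,w,z)$ with closed graph. Filippov's measurable selection lemma therefore gives bounded measurable $(v,y)$ completing a tight dual point.

By upper semicontinuity, $\dot z\to H_x(\tau,\bar w,\bar z)$ essentially uniformly on the middle piece of $J$. Divide (6) by $\varepsilon$, and use (7) and (8). In the limit,

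$$L(\tau,\bar x,\bar u,\bar z)\ge H(\tau,\bar w,\bar z)+H_x(\tau,\bar w,\bar z)^T(\bar x-\bar w).$$

Minimizing over $\bar u$ shows that every tangent plane of the locally Lipschitz function $H(\tau,\cdot,\bar z)$ lies below it. The supremum of these planes is a finite convex function. By Rademacher's theorem it agrees with $H(\tau,\cdot,\bar z)$ on a dense set, and hence everywhere. The case $\tau=b$ follows by continuity. □

## 5. Problems with free boundary conditions

Let $J=I$. Following [9], problem (CPF) is (CP) without (1). The duals (WCDF) and (MCDF) are obtained from (WCD) and (MCD) by replacing (3) with $z(a)=z(b)=0$.

An extremal with $z^0(a)=z^0(b)=0$ is *stable for free ends* if, for each $\mu\in\Theta$ with $(\mu,1)\in N(E)$, the point $x^0(a)$ is an isolated zero of nonzero index of $\alpha\mapsto Z^\mu(\alpha,0)$.

**Theorem 5.1.** *Let the problem be regular and let $E$ be stable for free ends. Suppose that weak duality holds on tight points, either for (WCDF) with $E$ W-nondegenerate, or for (MCDF) with $E$ M-nondegenerate. Then the conclusions of Theorem 3.1 hold with (CPF) in place of (CP).*

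*In the other direction, convexity of $H$ in $x$ implies weak duality on the tight points of both duals.*

*Proof.* In Proposition 3.1, the boundary conditions enter only through the choice of $\xi$. By Lemma 3.1(ii) and the degree argument, there are $\alpha_\varepsilon\to x^0(a)$ such that $\xi=(\alpha_\varepsilon,0)$ gives $z(b)=0$. With this choice, the proofs of Proposition 3.1 and Theorem 3.1 apply unchanged. The boundary terms in (8) and (16) vanish because the costates vanish at $a$ and $b$. The last assertion follows from (7) and (8), as in Theorem 4.1. □

## 6. Mond-Weir type duality

In mathematical programming, the Mond-Weir dual is valid under weaker assumptions than the Wolfe dual. For nondegenerate control problems, this advantage disappears once all boundary data are allowed.

**Theorem 6.1 (Weak duality and convexity).** *Let the problem be regular, and let M-nondegenerate extremals be dense. Then weak duality holds on the tight points of (MCD) for all boundary data if and only if conditions (i)–(iii) of Theorem 4.1 hold.*

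*Under the hypotheses of Theorem 4.2, weak duality between (CP) and (MCD) for all boundary data is equivalent to (17), and hence to the same property of (WCD).*

*Proof.* If weak duality holds on the tight points of (MCD), Theorem 3.1 gives (14) along every M-nondegenerate extremal. Density, continuity and homogeneity then give convexity of $H$. M-nondegenerate extremals are W-nondegenerate, so Theorem 4.1 applies. Conversely, (6), $C\le0$ and $\lambda>0$ give weak duality for (MCD).

For a simple extremal, Proposition 3.1 gives $\lambda^T\Delta\le\Gamma$ for either dual. The proof of Theorem 4.2 therefore applies to (MCD). □

**Corollary 6.1.** *If $B(t,x)\ne0$ on a dense set, Corollary 4.2 also holds for (MCD).*

*Proof.* The points with $B^Tz\ne0$ are dense. At such a point $\hat u\ne0$, so $(\nu^Tf)_u=\sum_i\nu^iR^i\hat u\ne0$ for every $\nu\in\Theta_0$. Apply Lemma 2.2(iii) and Theorem 6.1. □

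At a tight point, $y^jg^j=0$ for every $j$ and $t$. The necessity of convexity is therefore unaffected if these terms are moved between the objective and the constraints, or are constrained separately.

**Example 6.1.** The nondegeneracy hypothesis of Theorem 6.1 cannot be omitted. Take $p=n=r=1$, $m=0$, $f=u^2$ and $h=x^2$. The problem is regular. Constraint (5) forces $v=0$, so every feasible value of (MCD) is zero, and weak duality holds for all boundary data. But $H=-zx^2$ is not convex for $z>0$. Here $(1,0)\in N(E)$ for every extremal.

## 7. Comparison with mathematical programming

Theorem 3.1 fails for static programs. Consider the unconstrained minimization of $f(x)=(x,-x-x^3)$ on $\mathbb R$. Every point is stationary for some positive weight, and both static duals have the objective $f$. No two distinct values of $f$ are comparable, so weak duality holds. Yet $\lambda^Tf$ is unbounded below for every $\lambda>0$.

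The control problem differs because a dual state can visit several distant points for short times, and the effects of these visits add. We close with two examples, in which $p=n=r=1$, $m=0$, $h=u$ and $J=I$.

**Example 7.1.** Let $f=\frac12u^2+\cos x$ and $b-a<\pi$. By Wirtinger's inequality, $\int_a^b(\frac12\dot x^2+\cos x)\,dt$ has positive definite second variation for fixed ends. So for each $(\alpha,\beta)$ there is exactly one extremal with $\lambda=1$, and it is stable and globally optimal.

However, $H=\cos x-\frac12z^2$ violates (15) at $w=\pi/2+2k\pi$ for large $k$. By Theorem 4.3, weak duality for (WCD) fails for every $(\alpha,\beta)$. If $\alpha\ne\beta$, the extremal is simple by Lemma 2.2(ii), and Theorem 3.1 shows that weak duality fails for (MCD) too. Thus even strict convexity after elimination of the control does not make these duals valid.

**Example 7.2.** Let $f=\frac12u^2+x\tanh x$ and $\alpha=\beta=0$. The optimal value is zero. Comparing any feasible point of (WCD) with the zero process, identity (7) gives

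$$\Delta-\Gamma=-w^2\operatorname{sech}^2w-\tfrac12z^2\le0.$$

Hence weak duality holds for these end values, although $H=x\tanh x-\frac12z^2$ is not convex in $x$. For one set of boundary data, the star-convexity in Theorems 3.1 and 4.3 therefore cannot be replaced by convexity.

The results above do not cover pure state constraints, which violate (H1) when active. For the problems of Theorem 4.4, only the weighted form of weak duality has been characterized.
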